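# Planning with Exogenous Inputs: Few Controlled States, Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems the agent steers a small system, and all randomness comes from a complex process that it cannot influence. Given a simulator of that process, optimal stopping can be solved to any fixed accuracy with polynomially many samples. Whether the same holds for general finite-state control has been unknown. We show that it does not. With horizon $H$, two actions and $O(H)$ controlled states, constant accuracy requires $2^{\Omega(H/\log H)}$ simulator calls, which is optimal up to logarithmic factors in the exponent. With a fixed number $K\ge5$ of controlled states it requires $H^{\Omega(K/\log K)}$ calls. The hardness extends to classical optimal switching with a constant switching cost. For two controlled states and arbitrary action sets, we show that quasi-polynomially many calls are both necessary and sufficient.

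## 1 Introduction

Reinforcement learning is often applied to systems driven by outside forces, such as prices, demand or weather. These systems are modeled as Markov decision processes with exogenous inputs (Exo-MDPs) [1]. The controlled, or *endogenous*, state is typically small, for example the operating mode of a power plant. The exogenous process may be high-dimensional and history-dependent, but it can often be sampled from a generative model.

This structure looks favorable. One sampled input path reveals the outcome of every action sequence, and dynamic programming finds the best sequence quickly. For optimal stopping the promise is real. Goldberg and Chen [2] reach any fixed accuracy with a number of samples polynomial in the horizon and independent of the exogenous state space, and they anticipate extensions to a broad family of control problems. Related guarantees now exist for online packing [3]. For general Exo-MDPs, however, the guarantees that are independent of the exogenous state space remain exponential in the horizon [4, 5]. To our knowledge, no superpolynomial lower bound explains this.

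We ask: *do exogenous randomness and a small endogenous state space make planning sample-efficient?* Let $K$, $A$, $H$ and $\varepsilon$ denote the number of endogenous states, the number of actions, the horizon and the accuracy. Our contributions are the following.

1. We answer the question negatively. Even with $A=2$, $K=6H$ and $\varepsilon=1/16$, every algorithm needs $2^{\Omega(H/\log H)}$ simulator calls. For fixed $K\ge5$, the degree of any polynomial bound must be $\Omega(K/\log K)$ (Theorem 1).
2. We show that the hardness needs no special dynamics. Optimal switching among $K$ modes, at unit cost per switch, requires $2^{\Omega(K/\log K)}$ calls (Theorem 2).
3. We show that the complexity for $K=2$ is quasi-polynomial. For $H\ge\log(1/\varepsilon)$ and large $A$, it lies between $(\log A)^{\Omega(\log(1/\varepsilon))}$ and $(H\log A/\varepsilon)^{O(\log H\,\log(H/\varepsilon))}$ (Theorems 1 and 3).

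## 2 Background: Planning with Exogenous Inputs

**Exo-MDPs.** The exogenous process $x_0,\dots,x_H$ is a Markov chain with unknown kernel $P$ on a finite set of arbitrary size. The state $x_t$ includes the time and may include the history. At time $t$ the agent sees $x_t$ and its endogenous state $i_t$, one of $K$ values, and picks one of $A$ actions $a_t$. Then
$$x_{t+1}\sim P(\cdot\mid x_t),\qquad i_{t+1}=F(x_{t+1},i_t,a_t),$$
and the agent receives $R(x_{t+1},i_t,a_t)$. The functions $F$ and $R$ are known. Rewards are nonnegative and sum to at most $1$ along every trajectory from every state. We write $V^\star$ for the optimal value function and assume $H,A\ge2$.

**Planning with a simulator.** A simulator call takes an exogenous state $x$ and returns an independent draw from $P(\cdot\mid x)$. Let $N(K,A,H,\varepsilon)$ be the smallest call budget with which some algorithm estimates $V^\star(x_0,i_0)$ within $\varepsilon$, with probability at least $2/3$, on every such Exo-MDP. Algorithms may be adaptive and computationally unbounded. We write $\log$ for $\log_2$.

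## 3 A Framework for Hiding the Optimal Value

**Some natural attempts.** The usual exponential lower bound for planning hides a reward at one leaf of an action tree [4]. It needs exponentially many endogenous states, and in an Exo-MDP one input path would expose the reward. Errors of hindsight optimization [6] do not give a lower bound either, since they may be repaired by penalizing foresight [7]. We need instances that conceal their values from every method.

### 3.1 A Register Game

Let $G=\mathbb F_2^n$, and let the actions be $\mathbb F_2^b$. A known random process issues $D$ *challenges*, each specifying a linear map $M_t:\mathbb F_2^b\to G$. Challenge histories are the nodes of a tree of depth $D$ with root $o$.

A *labeling* $\Delta$ assigns an action to each internal node. For a downward path $u=u_0,\dots,u_k=v$ with challenges $M_1,\dots,M_k$, define
$$\Delta[u\to v]=\sum_{j=1}^{k}M_j\Delta(u_{j-1}).$$

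An instance has a secret $s\in G$ and a hidden labeling $\alpha$. The *target* of a leaf $v$ is $s+\alpha[o\to v]$. The agent holds a register with
$$z_0=0,\qquad z_{t+1}=z_t+M_{t+1}a_t,$$
and chooses $a_t$ before seeing $M_{t+1}$. The target is revealed at the leaf, and the agent wins if it equals $z_D$. The register is the only endogenous state.

**Definition 1.** A challenge process is a *$(\beta,L,d)$-design* if it has two properties.

- *Spread.* At every internal node, the next challenge satisfies $\Pr(Ma=g)\le\beta$ for all $a\ne0$ and $g\ne0$.
- *Masking.* For every node $u$, every $g\in G$ and every set of at most $d$ descendants at distance $L$ from $u$, some labeling has $\Delta[u\to v]=g$ for all $v$ in the set.

Spread makes a wrong register unlikely to become right, as in the soundness proof of the sum-check protocol [8].

**Lemma 1.** If $s=0$, some policy wins with probability $1$. If $s\neq0$, every policy loses with probability at least $(1-\beta)^D$, even if it knows $s$ and $\alpha$.

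Masking turns the targets into a recursive secret sharing of $s$ [9, 10].

**Lemma 2.** Let the labels $\alpha(u)$ be independent and uniform. If an adaptive procedure reads fewer than $(d+1)^{\lfloor D/L\rfloor}$ targets, the law of its observations does not depend on $s$.

The value gap therefore shrinks by a factor of only $1-\beta$ per step, while the cost of detecting it grows geometrically. The next lemma makes $\beta$ inversely proportional to the number of register values.

**Lemma 3.** The following designs exist for every depth $D$ and all $n,d\ge1$.

| | Actions | $\beta$ | $L$ | Masked descendants |
|---|---|---|---|---|
| (a) | $2$ | $2\cdot2^{-n}$ | $n$ | $1$ |
| (b) | $2^n$ | $2\cdot 2^{-n}$ | $1$ | $1$ |
| (c) | $2^{16nd}$ | $\frac32\cdot2^{-n}$ | $1$ | $d$ |

### 3.2 Lower Bounds for Exo-MDPs

When the horizon is long, we can require the agent to win the same game many times in a row. This enlarges the value gap and makes the secret no easier to read.

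**Theorem 1.** Let $\varepsilon\le1/16$ and $N=N(K,A,H,\varepsilon)$. For $K\ge5$, set
$$D=\min\Big\{H,\ \Big\lfloor\frac K{16}\ln\frac{\max\{H,K\}}{K\varepsilon}\Big\rfloor\Big\}.$$
Then
$$\text{(a) } N\ge2^{\lfloor D/\log K\rfloor};\qquad \text{(b) } N\ge 2^D\ \text{ if }A\ge K;\qquad \text{(c) } N\ge\Big(\frac{\log A}{16\log K}\Big)^{D}.$$
For $K=2$, bound (c) holds with $D=\min\{H,\lfloor\log_4(1/(3\varepsilon))\rfloor\}$. With one more time step, all these bounds also hold for choosing an $\varepsilon$-optimal first action.

Taking $K=6H$ and $\varepsilon=1/16$ gives $D=H$. Two actions then require $2^{\Omega(H/\log H)}$ calls, and $6H$ actions require $2^H$ calls. Sparse sampling uses $(AH/\varepsilon)^{O(H)}$ calls [4], so both exponents are optimal up to logarithmic factors.

For fixed $K\ge5$, large $H$, and $\varepsilon$ constant or inverse polynomial in $H$, part (a) gives $(H/\varepsilon)^{\Omega(K/\log K)}$.

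### 3.3 Lower Bounds for Optimal Switching

One might blame the algebraic dynamics of the register. Consider instead optimal switching [11] in its simplest form. At time $t$ the agent sees $x_t$, selects any mode $j_t$, and pays
$$\mathbf 1\{j_t\ne j_{t-1}\}+\ell(x_t,j_t),$$
where $\ell$ is known. This is the problem of switching among experts at unit cost, given an exact generative model of their losses.

**Theorem 2.** Let $n\ge2$ and $K=3\cdot2^n$. Consider switching problems with $K$ modes, horizon at most $K^2$ and $\ell\in[0,2]$. Estimating the optimal expected cost within $1/10$, with probability $2/3$, requires at least $2^{\lfloor 2^n/(4n)\rfloor}$ simulator calls.

The optimal cost is $O(K^2)$, so this also rules out a fully polynomial approximation scheme in relative error.

## 4 Annealed Rollouts: Planning with Two Endogenous States

Theorem 1(c) excludes a bound polynomial in $H$, $1/\varepsilon$ and $\log A$ even for $K=2$. We now give a quasi-polynomial upper bound. The reason it is possible is that, with two states, any randomization of the next state tends to merge two copies of the system.

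### 4.1 Regularizing the Next State

Let the endogenous states be $0$ and $1$. For a distribution $p$ over actions, set
$$q_p(x',i)=p\{a:F(x',i,a)=1\},\qquad R_p(x',i)=\sum_ap(a)R(x',i,a).$$
In this section a policy selects $p$ at $(x,i)$, possibly using fresh randomness, and then draws its action from $p$.

Let $h$ be the binary entropy in nats. For a discount $\gamma\in[0,1]$ and a temperature $w\in(0,1]$, let $V^\pi_{\gamma,w}$ be the expected discounted sum of $R_p+w\,h(q_p)$ under $\pi$. Let $V_{\gamma,w}$ be its optimum, and define
$$y_{\gamma,w}(x)=V_{\gamma,w}(x,1)-V_{\gamma,w}(x,0).$$
Define $y^\pi_{\gamma,w}$ likewise. By dynamic programming, a policy is optimal from every state if at each $(x,i)$ it maximizes
$$\Phi_y(p)=\mathbb E_{x'\sim P(\cdot\mid x)}\big[R_p+\gamma\,q_p\,y(x')+w\,h(q_p)\big]\tag{1}$$
with $y=y_{\gamma,w}$. Thus only the difference of the two values matters.

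The total entropy can be of order $H$. Its effect on this difference is much smaller. Write $\nu^\pi(x,i)=\mathbb E[q_p(1-q_p)]$, averaging over $p$ and $x'$.

**Lemma 4.** Suppose $0\le c(x,i)\le\lambda\,\nu^\pi(x,i)+\zeta$ everywhere, with $\lambda,\zeta\ge0$. Let $C(x,i)$ be the expected discounted sum of $c$ under $\pi$. Then $|C(x,1)-C(x,0)|\le\lambda+H\zeta$.

The first consequence is that the solution moves slowly with its parameters. Let $\Lambda=1+2\ln H$.

**Lemma 5.** For all parameter values,
$$\|y_{1,w}-y_{1,w'}\|_\infty\le\Lambda|w-w'|,\qquad
\|y_{\gamma,1}-y_{\gamma',1}\|_\infty\le4\Lambda\Big|\ln\frac{1-\gamma+1/H}{1-\gamma'+1/H}\Big|.$$

The second is that one step of policy improvement halves an error of size $w/16$, whatever the horizon.

**Lemma 6.** Suppose $\gamma\|\bar y-y_{\gamma,w}\|_\infty\le w/16$. Suppose also that at every state $\pi$ maximizes $\Phi_{\bar y}$ up to expected error $w/(128H)$. Then
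$$\|y^\pi_{\gamma,w}-y_{\gamma,w}\|_\infty\le w/32,\qquad V_{\gamma,w}-V^\pi_{\gamma,w}\le Hw/32.$$

### 4.2 The Algorithm

We follow a schedule $(\gamma_k,w_k)$ that starts at $(0,1)$ and has two phases.

- Keep $w=1$ and raise $\gamma$ to $1$, taking $\lceil256\Lambda\ln(H+1)\rceil$ equal steps in $\ln(1-\gamma+1/H)$.
- Keep $\gamma=1$ and lower $w$ to $\varepsilon/(2H)$, taking $\lceil64\Lambda\ln(2H/\varepsilon)\rceil$ equal steps in $\ln w$.

Each stage defines a policy through rollouts of the preceding one.

> **Algorithm 1: the policy $\pi_k$ at state $(x,i)$**
>
> 1. Draw $x'_1,\dots,x'_m$ independently from $P(\cdot\mid x)$.
> 2. If $k=0$, set every $Y_j=0$. Otherwise run $\pi_{k-1}$ once from $(x'_j,1)$ and once from $(x'_j,0)$. Let $Y_j$ be the first regularized return minus the second, both computed with $(\gamma_{k-1},w_{k-1})$.
> 3. Select $p$ to maximize
> $$\sum_{j=1}^m\big[R_p(x'_j,i)+\gamma_k\,q_p(x'_j,i)Y_j+w_k\,h(q_p(x'_j,i))\big].$$

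**Theorem 3.** Let $K=2$ and $\varepsilon\in(0,1)$. For a suitable $m=\tilde O(H^6\varepsilon^{-2}\log A)$, the last policy of the schedule is $\varepsilon/2$-optimal from every state, and
$$N(2,A,H,\varepsilon)\le(H\log A/\varepsilon)^{O(\log H\,\log(H/\varepsilon))}.$$

## 5 Discussion

Exogenous randomness lets one sample evaluate every action sequence. It does not make it cheap to determine which sequences can be chosen without foresight. The number of endogenous states enters the exponent of that cost, and linearly many states already make planning nearly as hard as in a general MDP.

Two gaps remain. For $K=2$, with $H$, $1/\varepsilon$ and $\log A$ all of order $T$, our bounds are $T^{\Omega(\log T)}$ and $T^{O(\log^2T)}$. For fixed $K\ge3$, we do not prove a quasi-polynomial upper bound. Lemma 4 has no direct analogue there, because one copy can randomize between two states while the other stays in a third.

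## Broader Impact

These are worst-case mathematical results. They indicate that even an exact generative model may be insufficient to certify a control policy as near-optimal without further structure.

## Appendix

## A Additional Notes on Related Work

The closest positive results use essentially our simulator model. The scheme of [2] treats optimal stopping. The method of [3] treats packing problems with error $\varepsilon H$, at a per-decision cost exponential in a power of $1/\varepsilon$. Neither covers general finite-state dynamics. Shapiro and Nemirovski [12] argue that multistage stochastic programs are intractable by examining sample average approximation. Our lower bounds apply to all algorithms.

The correspondence between stochastic control and interactive proofs is classical [13], and small-memory verifiers are known to be powerful [14]. Those results concern computation. We combine a small-memory verifier with secret sharing to obtain unconditional bounds on samples.

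Algorithm 1 uses nested policy improvement, as in [15], and standard path following. Entropy smoothing was used for planning in [16], and local quadratic convergence of regularized policy iteration appears in [17]. Our additional ingredient is to regularize the next endogenous state and charge the resulting errors to the merging of two copies.

## B Proofs

### B.1 Proof of Lemma 1

Let $u_t$ be the node at time $t$, and let $e_t=z_t+s+\alpha[o\to u_t]$. The agent wins exactly when $e_D=0$. We have
$$e_0=s,\qquad e_{t+1}=e_t+M_{t+1}(a_t+\alpha(u_t)).$$
If $s=0$, playing $a_t=\alpha(u_t)$ keeps $e_t=0$.

Now suppose $e_t\ne0$. Playing $\alpha(u_t)$ leaves it unchanged. By spread, any other action makes $e_{t+1}=0$ with conditional probability at most $\beta$. So if $s\ne0$, all the $e_t$ are nonzero with probability at least $(1-\beta)^D$. ∎

### B.2 Proof of Lemma 2

*Claim.* Let $u$ have height $k$, and let $S$ be a set of fewer than $(d+1)^{\lfloor k/L\rfloor}$ leaves below $u$. For every $g\in G$, some labeling of the subtree at $u$ satisfies $\Delta[u\to v]=g$ for all $v\in S$.

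We induct on $k$. If $k<L$, then $S$ is empty. Otherwise consider the descendants of $u$ at distance $L$. Call one *heavy* if at least $(d+1)^{\lfloor k/L\rfloor-1}$ leaves of $S$ lie in its subtree. At most $d$ are heavy.

By masking, we can label the top $L$ levels so that the path sum to each heavy descendant is $g$. Label the subtrees of the heavy descendants by zero. For every other descendant $u'$, apply the induction hypothesis at $u'$ with the element $g+\Delta[u\to u']$. These subtrees are disjoint, so the labelings are compatible. This proves the claim.

Now fix the procedure's random bits and a possible transcript. It consists of a set $S$ of leaves and their targets. The transcript occurs exactly when the targets on $S$ take those values.

Given secrets $s$ and $s'$, apply the claim at the root with $g=s+s'$. The instances $(s,\alpha)$ and $(s',\alpha+\Delta)$ then have the same targets on $S$. Since $\alpha\mapsto\alpha+\Delta$ preserves the uniform distribution, the transcript is equally likely under both secrets. ∎

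### B.3 Proof of Lemma 3

**(a)** Let $M_ta=a\,r_t$ for $a\in\mathbb F_2$. Draw $r_t$ uniformly from the vectors outside the span of the preceding $\min\{t-1,n-1\}$ vectors. There are at least $2^{n-1}$ choices, which gives spread. Any $n$ consecutive vectors form a basis, so the labels on a path of length $n$ can produce any path sum.

**(b)** Identify both $G$ and the action set with the field $\mathbb F_{2^n}$. Let $M_t$ be multiplication by a uniform nonzero element. Spread holds because $1/(2^n-1)\le2\cdot2^{-n}$. Masking holds because $M_t$ is invertible.

**(c)** Set $b=16nd$ and $J=24b\,2^n$. Draw a list of $J$ independent uniform linear maps $\mathbb F_2^b\to G$.

For fixed $a\ne0$ and $g$, the number of listed maps with $Ma=g$ is binomial with mean $24b$. By Chernoff's bound, it exceeds $36b$ with probability at most $e^{-2b}$. A union bound over at most $2^{2b}$ pairs gives failure probability below $1/2$.

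Any $d$ listed maps, stacked together, fail to be onto $G^d$ with probability at most $2^{nd-b}=2^{-15nd}$. The number of such subsets is at most
$$(eJ/d)^d=(384e\,n2^n)^d\le2^{12nd}.$$
So some subset fails with probability at most $1/8$.

Fix a list for which neither failure occurs, and let each challenge be a uniform index into it. The first property gives spread with $\beta=36b/J=\frac32\cdot 2^{-n}$. The second gives masking. ∎

### B.4 Proof of Theorem 1

At least one call is always needed, so we may assume $D\ge1$. Unused states and duplicate actions can be added freely.

**The instances.** For $K\ge5$, let $2^n$ be the largest power of two not exceeding $K-1$. Then $n\ge2$ and $2^n\ge K/2$. For each part of the theorem, use the corresponding design of Lemma 3. In part (c), take $d=\lfloor\log A/(16\log K)\rfloor$; the claim is trivial if $d=0$.

Play the register game $B=\lfloor H/D\rfloor$ times with the same $(s,\alpha)$ and fresh challenges. A win resets the register to zero. A loss moves the agent to an absorbing failed state. Winning the last game pays $1$, and any remaining steps are idle.

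The exogenous state records the time, the current node and, at a leaf, its target. Hence $F$ and $R$ do not depend on $(s,\alpha)$. Each simulator call can be answered by reading at most one target.

**The value gap.** Let $Z=\max\{H,K\}/(K\varepsilon)$ and $\eta=(1-\beta)^D$. Since $\beta\le\min\{1/2,4/K\}$,
$$\eta\ge e^{-2\beta D}\ge e^{-8D/K}\ge Z^{-1/2}.$$
If $H<K$, then $\eta B\ge\sqrt\varepsilon\ge4\varepsilon$. If $H\ge K$, then $B\ge H/(2D)\ge8\varepsilon Z/\ln Z$, and so $\eta B\ge8\varepsilon\sqrt Z/\ln Z\ge4\varepsilon$.

By Lemma 1, the optimal value is $1$ when $s=0$. When $s\ne0$, it is at most
$$(1-\eta)^B\le e^{-4\varepsilon}\le1-3\varepsilon.$$

**Indistinguishability.** Draw $\alpha$ uniformly. A correct estimator exceeds $1-3\varepsilon/2$ with probability at least $2/3$ when $s=0$, and at most $1/3$ when $s\ne0$. By Lemma 2, its budget is at least $(d+1)^{\lfloor D/L\rfloor}$. Since $n\le\log K$, this gives (a), (b) and (c).

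For $K=2$, use design (c) with $n=1$ and play a single game, so no failed state is needed. The gap is at least $4^{-D}\ge3\varepsilon$, and the same argument applies.

**Choosing an action.** For $K\ge5$, prepend a step in which one action collects $1-3\varepsilon/2$ and enters the failed state, while all others start the games. For $K=2$, prepend a step that sets the register to the first bit of the action. In both cases the $\varepsilon$-optimal first actions for $s=0$ and for $s\neq0$ form disjoint sets, so Lemma 2 applies again. ∎

### B.5 Proof of Theorem 2

We first build a two-step gadget with no exogenous randomness between its steps. It has a source mode $u$, a nonempty set $U$ of other modes, and the following running costs.

| | $u$ | Modes in $U$ | Other modes |
|---|---|---|---|
| First step | $0$ | $1$ | $1/2$ |
| Second step | $2$ | $0$ | $1/2$ |

Let $W$ be the cost-to-go after the gadget, as a function of the mode. Suppose its span, $\max W-\min W$, is at most $1/2$. Comparing staying with switching, the cost-to-go before the second step is

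- $1+\min_UW$ from $u$;
- $W(j)$ from $j\in U$;
- $1/2+W(j)$ from any other $j$.

Adding the first-step running costs gives $1+W'$, where
$$W'(u)=\min_UW,\qquad W'(j)=W(j)\quad(j\ne u).\tag{2}$$
This function has span at most $1/2$, so switching in the first step does not help. The cost-to-go before the gadget is therefore $1+W'$.

Now take design (a) with $D=2^n/4$. Use one mode for each $z\in G$ and one for each pair $(z,a)\in G\times\mathbb F_2$. Start in mode $0$. Represent a step of the register game as follows.

1. For each $z$, run the gadget with source $z$ and $U=\{(z,0),(z,1)\}$.
2. Reveal the challenge vector $r$ at the first step of the next gadget.
3. For each $(z,a)$, run the gadget with source $(z,a)$ and $U=\{z+ar\}$.

After $D$ such rounds, one final step reveals the target and charges $1/2$ to every mode except the target. The horizon is $6\cdot2^nD+1\le K^2$.

The final costs have span $1/2$. Neither averaging nor (2) increases the span, so (2) applies throughout. Going backward through one round, the values on the modes $z$ change as
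$$W(z)\ \leftarrow\ K+\min_a\mathbb E_r\big[W_r(z+ar)\big],$$
where $W_r$ is the cost-to-go after a round with challenge $r$. Apart from the constant, this is the Bellman recursion of the register game.

The optimal cost is thus $KD$ plus half the smallest probability of losing. By Lemma 1, it is $KD$ if $s=0$. If $s\neq0$, it is at least $KD+1/4$, because $(1-\beta)^D\ge1-\beta D=1/2$. Accuracy $1/10$ separates these cases, and Lemma 2 gives the bound. ∎

### B.6 Proof of Lemma 4

Run copies from $(x,0)$ and $(x,1)$ on the same exogenous path. Give them independent policy randomness until their endogenous states meet, and identical randomness afterwards.

Suppose the copies are apart. Condition on the distributions they select and on the next exogenous state. Let $q$ and $q'$ be their probabilities of moving to state $1$. They meet with probability
$$qq'+(1-q)(1-q')\ge\min\{q,1-q\}\ge q(1-q),$$
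and the same bound holds with $q'$ in place of $q$.

A first meeting happens at most once. So, for either copy,
$$\mathbb E\sum_t\mathbf 1\{\text{apart at }t\}\,\nu^\pi(x_t,i_t)\le1.$$
Each copy's expected discounted sum of $c$ before the meeting therefore lies in $[0,\lambda+H\zeta]$. After the meeting the sums agree. ∎

### B.7 Proof of Lemma 5

Let $u=\min\{q,1-q\}$. Two uses of $\ln z\le z-1$ give
$$h(q)\le u\ln(1/u)+u\le u\ln H+1/H\le2\ln H\cdot q(1-q)+1/H.$$
By Lemma 4, under any policy the expected discounted entropies from $(x,0)$ and $(x,1)$ differ by at most $\Lambda$. The reward totals differ by at most $1$. Hence $\|y_{\gamma,1}\|_\infty\le1+\Lambda\le2\Lambda$.

In either parameter, $V_{\gamma,w}(x,i)$ is a maximum of uniformly Lipschitz functions. It is therefore Lipschitz and differentiable almost everywhere. Fix an interior parameter value at which it is differentiable for both $i$, and let $\pi$ be optimal from all states there. The nonnegative function $V-V^\pi$ vanishes at that value, so $V$ and $V^\pi$ have the same derivative.

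The derivative in $w$ is the expected total entropy. This gives $|\partial_wy_{1,w}|\le\Lambda$.

Differentiating the policy evaluation recursion in $\gamma$ gives
$$\partial_\gamma V^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tV^\pi(x_{t+1},i_{t+1}),$$
with time counted from the starting state. Running both copies on one exogenous path yields
$$|\partial_\gamma y_{\gamma,1}|\le2\Lambda\min\Big\{H,\frac1{1-\gamma}\Big\}\le\frac{4\Lambda}{1-\gamma+1/H}.$$
Integrating the two derivative bounds proves the lemma. ∎

### B.8 Proof of Lemma 6

Write $y=y_{\gamma,w}$ and $\rho=w/16$. Fix a state. Let $p^\star$ maximize $\Phi_y$, and let $p$ be the distribution selected by $\pi$. Set
$$\xi=\max\Phi_{\bar y}-\Phi_{\bar y}(p).$$
For each next exogenous state, write $q=q_p$, $q^\star=q_{p^\star}$, $\delta=|q-q^\star|$ and $\bar q=(q+q^\star)/2$.

The function $-h''(u)=1/(u(1-u))$ is convex, and $\bar q(1-\bar q)\le q(1-q)+\delta/2$. So, for $\delta>0$,
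$$\Gamma:=h(\bar q)-\frac{h(q)+h(q^\star)}2\ \ge\ \frac{\delta^2}{8\bar q(1-\bar q)}\ \ge\ \frac{\delta^2}{2\kappa},\qquad \kappa:=4q(1-q)+2\delta.$$
By the AM–GM inequality, $w\delta^2/\kappa\ge2\rho\delta-\rho^2\kappa/w$. Since $\rho\le w/2$,
$$\rho\delta-2w\Gamma\le\frac{\rho^2\kappa}{w}-\rho\delta\le\frac{4\rho^2}{w}\,q(1-q)=\frac w{64}\,q(1-q).\tag{3}$$
The outer inequality also holds when $\delta=0$.

Comparing $p$ with the mixture $(p+p^\star)/2$ gives
$$\xi\ge\tfrac12\big(\Phi_{\bar y}(p^\star)-\Phi_{\bar y}(p)\big)+w\,\mathbb E_{x'}\Gamma.$$
Together with $\gamma\|\bar y-y\|_\infty\le\rho$, this implies
$$\Phi_y(p^\star)-\Phi_y(p)\le2\xi+\mathbb E_{x'}[\rho\delta-2w\Gamma].$$
Let $c(x,i)$ be the left side averaged over $p$. By (3) and the hypothesis on $\mathbb E\xi$,
$$0\le c\le\frac w{64}\,\nu^\pi+\frac w{64H}.$$

Telescoping the Bellman equation, as in the performance difference lemma [18], shows that $V_{\gamma,w}-V^\pi_{\gamma,w}$ is the expected discounted sum of $c$ under $\pi$. Lemma 4 gives the first claim. The second follows from $c\le w/32$. ∎

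### B.9 Proof of Theorem 3

**Sampling error.** In Algorithm 1, the pairs $(x'_j,Y_j)$ are independent and identically distributed, and $|Y_j|\le2H$. Moreover $\mathbb E[Y_j\mid x'_j]=\bar y(x'_j)$, where $\bar y=y^{\pi_{k-1}}_{\gamma_{k-1},w_{k-1}}$ for $k\ge1$ and $\bar y=0$ for $k=0$. The empirical average $\widehat\Phi$ is therefore unbiased for $\Phi_{\bar y}$. Its maximizer has expected error at most $\mathbb E\sup_p(\widehat\Phi(p)-\Phi_{\bar y}(p))$.

The terms that are linear in $p$ attain their supremum at one of the $A$ vertices of the simplex. By Hoeffding's lemma they contribute at most $3H\sqrt{2\ln A/m}$.

For the entropy term, clip its argument to $[1/m,1-1/m]$. This increases $h$ by at most $h(1/m)$ and makes it $(\ln m)$-Lipschitz. The functions $q_p$ form the convex hull of $A$ functions with values in $\{0,1\}$. Symmetrization, contraction and Massart's finite class lemma bound the contribution by
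$$h(1/m)+2\ln m\sqrt{2\ln A/m}.$$

Hence some $m=\tilde O(H^6\varepsilon^{-2}\log A)$ makes the expected error at most $\varepsilon/(256H^2)$. This is at most $w_k/(128H)$ at every stage.

**Induction over stages.** We show that Lemma 6 applies to every $\pi_k$. It applies at $k=0$ because $\gamma_0=0$.

By Lemma 5, each step of the schedule changes $y_{\gamma,w}$ by at most $w_{k-1}/64$. Also $w_k\ge\frac{63}{64}w_{k-1}$. If Lemma 6 applies at stage $k-1$, then
$$\|\bar y-y_{\gamma_k,w_k}\|_\infty\le\frac{w_{k-1}}{32}+\frac{w_{k-1}}{64}\le\frac{w_k}{16},$$
so it applies at stage $k$.

**Accuracy.** At the last stage, $\gamma=1$ and $w=\varepsilon/(2H)$. We have $V_{1,w}\ge V^\star$, and the entropy adds at most $Hw\ln2$ to any return. By Lemma 6, the unregularized value of the last policy is at least
$$V^\star-Hw/32-Hw\ln2\ge V^\star-\varepsilon/2.$$
Averaging $O(\varepsilon^{-2})$ of its returns estimates $V^\star(x_0,i_0)$ within $\varepsilon$ with probability at least $2/3$.

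**Cost.** Let $C_k$ bound the number of simulator calls for one decision of $\pi_k$. Then $C_0=m$ and
$$C_k\le m\big(1+2H(1+C_{k-1})\big),$$
so $C_k\le(5mH)^{k+1}$. The schedule has $O(\log H\,\log(H/\varepsilon))$ stages, which gives the stated bound. ∎
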